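# The Cost of an Asymptotically Nonexpansive Constraint in Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng and Yuan approximate a solution of a system of variational inequalities that is also fixed by a mapping $T$, asymptotically nonexpansive in the intermediate sense with summable defects $c_n$. Their $n$th step applies $T^n$. We determine how many evaluations of $T$ this problem requires, in the worst case over spaces of all dimensions with a given modulus of convexity of power type $q\ge2$. Suppose that $\sum c_n\le1$ and that a solution lies within distance $1$ of the starting point. Then order $\varepsilon^{-2q}$ evaluations are necessary and sufficient to reduce all residuals to $\varepsilon$. The lower bound holds for randomized methods in $\ell_q$ spaces of large dimension, with constant operators in the system. For the fixed-point problem of $T$ alone, the optimal order is only $\varepsilon^{-1}$. If instead $c_n\le n^{-a}$ with $a>0$, the two orders are $\varepsilon^{-q(1+1/a)}$ and $\varepsilon^{-\max\{1,1/a\}}$.

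**Keywords:** system of variational inequalities; asymptotically nonexpansive mapping; oracle complexity; lower bound; uniform convexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The *defects* of a mapping $T:C\to C$ are

$$c_n=\sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\ge0 .$$

A continuous $T$ with $c_n\to0$ is *asymptotically nonexpansive in the intermediate sense* [1]. On bounded sets, this class contains the *asymptotically nonexpansive* mappings [2], for which $\operatorname{Lip}(T^n)\le1+\theta_n$ with $\theta_n\to0$.

Suppose that $E$ is smooth, with duality mapping $j$, and that $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto $C$. Given $B_1,B_2:C\to E$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $x^*,y^*\in C$ with

$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,\\ \langle\mu_2B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,\end{cases}\qquad\forall x\in C. \tag{1}$$

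The first components of its solutions are the fixed points of $G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$. Ceng and Yuan [3] work under the following assumptions, which we call **(H)**.

- $E$ is uniformly convex and 2-uniformly smooth with constant $\kappa$, and $j$ is weakly sequentially continuous.
- $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly accretive, with $\mu_1\kappa^2<\alpha$ and $\mu_2\kappa^2<\beta$.
- $S_n:C\to C$ are uniformly Lipschitzian pseudocontractions with $\sum_n\sup_{x\in D}\|S_nx-S_{n-1}x\|<\infty$ for bounded $D\subset C$. Their limit $S$ satisfies $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$.

Under (H), the mappings $G$ and $\overline S=(2I-S)^{-1}$ are nonexpansive on $C$ [3]. The solution set and the residual are

$$\Omega=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(\overline S),\qquad \operatorname{res}(x)=\max\{\|x-Tx\|,\|x-Gx\|,\|x-\overline Sx\|\}.$$

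Theorem 1 of [3] concerns the scheme

$$u_n=\beta_nx_n+(1-\beta_n)S_nu_n,\quad y_n=Gu_n,\quad x_{n+1}=\Pi_C[\alpha_nf(x_n)+(I-\alpha_n\theta F)T^ny_n], \tag{2}$$

with a contraction $f$, a strongly positive operator $F$ and suitable parameters. It gives strong convergence to a point of $\Omega\neq\emptyset$ when $T$ is uniformly continuous, $\sum c_n<\infty$ and $\sum\|T^{n+1}y_n-T^ny_n\|<\infty$. No rate is given, and $n$ steps take about $n^2/2$ evaluations of $T$. One may ask which rate is possible, and whether the growing powers can be avoided.

For one nonexpansive mapping, Halpern's iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations, and this is optimal; see [4–6]. Diakonikolas [7] obtains nearly the same order for Lipschitz constants that exceed $1$ by a small multiple of $\varepsilon$. For asymptotically nonexpansive mappings with $\sum\theta_n<\infty$, Schu's iteration [8] was analyzed quantitatively in [9,10]. In Hilbert spaces, Corollary 3.11 of [10] gives $O(\varepsilon^{-2})$ steps, hence $O(\varepsilon^{-4})$ evaluations. These are the closest earlier results known to us.

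In this paper we show that the order $\varepsilon^{-4}$, and $\varepsilon^{-2q}$ for power type $q$, is optimal for the problem of [3] when $\sum c_n$ and the initial distance to $\Omega$ are bounded by $1$ and the dimension is unrestricted. The hard mappings satisfy the asymptotic Lipschitz condition for all pairs of points, and their high powers are strict contractions. Neither the system nor $T$ is expensive separately. Our system has constant operators, and we prove that $O(1/\varepsilon)$ evaluations suffice for $T$ alone.

## 2. Preliminaries

Fix $q\ge2$ and $\eta\in(0,1]$. We assume throughout that

$$\Big\|\frac{u+v}2\Big\|^q+\eta\Big\|\frac{u-v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2,\qquad\forall u,v\in E. \tag{3}$$

Such an inequality is equivalent to a modulus of convexity of power type $q$ [11]. By Clarkson's inequality, it holds with $\eta=1$ in $\ell_q^d$, $\ell_q$ and $L_q$.

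**Definition 1.** A *method* knows $x_0$ and all the data except $T$. It evaluates $T$ at successive points of $C$ and then returns a point of $C$. Each of these points may depend arbitrarily on the earlier values and, for a randomized method, on a random seed. A point $x$ is an *$\varepsilon$-solution* if $\operatorname{res}(x)\le\varepsilon$.

**Lemma 1.** *If $\sum c_n\le\Gamma$, then $c_n\le2\Gamma/(n+1)$ for every $n$.*

**Proof.** Sum the inequalities $c_n\le c_i+c_{n-i}$ over $0\le i\le n$. □

The lower bounds use a chain of directions that is revealed one link at a time. This idea goes back to [12]; see [6] for fixed-point problems and [13] for randomized methods.

Given an integer $N\ge1$, put $\lambda=1/(32N^2)$ and fix an integer $d\ge2N+6N^2\lambda^{-q}$. For an injection $\pi:\{1,\dots,2N\}\to\{1,\dots,d\}$ and $x\in\ell_q^d$, define

$$\xi_i(x)=(x_{\pi(i)}-\lambda\|x\|)^+,\qquad \nu(x)=\max\big(\{0\}\cup\{i:\xi_i(x)>0\}\big).$$

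For $z=(t,x)\in[0,\infty)\times\ell_q^d$, put $\nu(z)=\nu(x)$.

**Lemma 2.** *Let $C$ be $\ell_q^d$ or $[0,\infty)\times\ell_q^d$, and let $T_\pi:C\to C$ be given for each $\pi$. Suppose there are functions $\Psi_1,\dots,\Psi_N$ such that*

$$T_\pi z=\Psi_l(z,\pi(1),\dots,\pi(l))\quad\text{whenever }\nu(z)<l\le N. \tag{4}$$

*For every randomized method with fewer than $N$ evaluations, there is a $\pi$ for which the output satisfies $\nu\ge N$ with probability at most $1/3$.*

**Proof.** Fix the seed and choose $\pi$ uniformly at random. We may assume that the method evaluates at $z^1,\dots,z^{N-1}$ and returns $z^N$. Consider the run in which the $l$th evaluation is answered by $\Psi_l(z^l,\pi(1),\dots,\pi(l))$, extending the method arbitrarily to impossible answers. In this run, $z^l$ depends only on $\pi(1),\dots,\pi(l-1)$.

A vector $x\in\ell_q^d$ has at most $\lambda^{-q}$ coordinates greater than $\lambda\|x\|$. Given $\pi(1),\dots,\pi(l-1)$, each $\pi(i)$ with $i\ge l$ is uniform on at least $d-2N$ indices. Hence the probability that $\nu(z^l)\ge l$ for some $l\le N$ is at most

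$$\frac{2N^2\lambda^{-q}}{d-2N}\le\frac13 .$$

Outside this event, (4) shows that the run is the true one, and $\nu(z^N)<N$. Averaging over the seed finishes the proof. □

**Lemma 3.** *Let $b=(2N)^{-1/q}$, let $e_i$ denote the unit vectors, and define on $\ell_q^d$*

$$Ax=be_{\pi(1)}+\Big(1-\frac1{8N}\Big)\sum_{i=1}^{2N-1}\xi_i(x)e_{\pi(i+1)},\qquad \chi(x)=\Big(\sum_{i=N+1}^{2N}\xi_i(x)^q\Big)^{1/q}.$$

*Then $\operatorname{Lip}(A)\le1-1/(16N)$ and $\operatorname{Lip}(\chi)\le17/16$. The fixed point $p$ of $A$ satisfies $\|p\|\le1$ and $\chi(p)\ge1/4$.*

**Proof.** The mapping $(\xi_i)_i:\ell_q^d\to\ell_q^{2N}$ has Lipschitz constant at most $1+\lambda(2N)^{1/q}\le1+1/(16N)$. This gives both Lipschitz bounds.

The point $p$ is supported on the range of $\pi$, with $p_{\pi(1)}=b$ and $0\le p_{\pi(i+1)}\le\xi_i(p)\le p_{\pi(i)}$. Thus $\|p\|\le1$, and consequently

$$\xi_1(p)\ge b-\lambda,\qquad \xi_{i+1}(p)\ge\xi_i(p)-\frac b{8N}-\lambda .$$

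Since $\lambda\le b/(16N)$, we get $\xi_i(p)\ge b(1-3i/(16N))\ge b/2$ for $i\le 2N$. Hence $\chi(p)\ge N^{1/q}b/2\ge1/4$. □

The next two lemmas serve the upper bound for $T$ alone. They use Bruck's observation [14] that a nonexpansive mapping is almost affine on a segment whose length it almost preserves; see [15] for the intermediate sense. For an integer $W\ge1$, write

$$D_k(x)=\|x-T^kx\|,\qquad \Phi(x)=\Big(\frac1W\sum_{k=1}^WD_k(x)^q\Big)^{1/q},\qquad \vartheta=(1-\eta8^{-q})^{1/q}\in[3/4,1).$$

**Lemma 4.** *Let $0<\delta\le r$ and $\tau=\frac{\eta}{9q}\big(\frac{\delta}{4r}\big)^q$. Let $m\ge1$ be an integer with $c_n\le\tau r$ for all $n\ge m$, and suppose $D_k(x)\le r$ for $k\le W$. With at most $3(W+2m)/\tau$ evaluations, one can find $x'\in C$ such that*

$$D_k(x')\le D_k(x)+2\delta\qquad(1\le k\le W) \tag{5}$$

*and such that a prescribed one of the following holds:*

(a) *$D_{W/2}(x')\le\frac12D_W(x)+2\delta$, provided $W$ is even;*

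(b) *$\Phi(x')\le\vartheta\Phi(x)+2\delta$, provided $8(D_W(x)+\delta)\le\Phi(x)$.*

**Proof.** Put $g_k(n)=T^{n+k}x-T^nx$. Since $\tau r\le\delta$,

$$\|g_k(n)\|\le D_k(x)+\delta\qquad(n\ge m). \tag{6}$$

Let $H=\{W/2\}$ in case (a), and $H=\{0,\dots,W-1\}$ in case (b). Put $L=W+2m$ and $M=\lceil1/\tau\rceil$, and compute the orbit of $x$ up to time $ML+W$. For $h\in H$ and $0\le i<M$, the numbers

$$\Delta_h(i)=\|g_h(iL)\|-\|g_h((i+1)L)\|+\tau r$$

are nonnegative, and $\sum_i\Delta_h(i)\le r+M\tau r\le2M\tau r$. Choose $i$ for which their mean over $H$ is at most $2\tau r$. Then $H'=\{h\in H:\Delta_h(i)\le32\tau r\}$ has at least $\frac{15}{16}|H|$ elements.

For $h\in H'$, put $u=T^{iL}x$, $v=T^{iL+h}x$ and $z=(u+v)/2$. Let $m\le l\le m+W$. As $L-l\ge m$,

$$\|T^lu-T^lv\|\ge\|T^Lu-T^Lv\|-\tau r\ge\|u-v\|-32\tau r .$$

The vectors $T^lz-T^lu$ and $T^lv-T^lz$ have norm at most $\frac12\|u-v\|+\tau r\le2r$. Applying (3) to them and using the mean value theorem, we obtain

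$$\eta\Big\|T^lz-\frac{T^lu+T^lv}2\Big\|^q\le q(2r)^{q-1}\cdot17\tau r\le\eta(\delta/2)^q .$$

With $n=iL+m$ and $x'=T^mz$, it follows that

$$D_k(x')\le\tfrac12\|g_k(n)+g_k(n+h)\|+\delta\qquad(1\le k\le W). \tag{7}$$

Together with (6), this proves (5). It also proves (a), because $g_{W/2}(n)+g_{W/2}(n+W/2)=g_W(n)$.

For (b), give $E^W$ the norm $|V|=(W^{-1}\sum_k\|V^{(k)}\|^q)^{1/q}$, which again satisfies (3). Put $V_h=(g_k(n+h))_{k=1}^W$ and $\varphi=\Phi(x)+\delta$, so that $|V_h|\le\varphi$. The identity

$$\sum_{h=0}^{W-1}g_k(n+h)=\sum_{l=0}^{k-1}g_W(n+l)$$

and (6) give $|\sum_{h\in H}V_h|\le W\varphi/8$. The mean of $V_h$ over $H'$ therefore has norm at most $\frac{16}{15}(\frac18+\frac1{16})\varphi<\varphi/4$.

If $|V_0|\le\varphi/2$, then $|V_0+V_h|/2\le3\varphi/4\le\vartheta\varphi$ for every $h$. Otherwise some $h\in H'$ has $|V_0-V_h|\ge\varphi/4$, and (3) gives $|V_0+V_h|/2\le\vartheta\varphi$. So (7) yields (b) when $h\in H'$ minimizes $|V_0+V_h|$.

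All the choices use only the computed orbit, and $x'$ takes $m$ more evaluations. The total is at most $(M+1)L\le3L/\tau$. □

**Lemma 5.** *Suppose $c_n\le\Gamma n^{-a}$ for $n\ge1$, where $0<a\le1$, and put $P=q+q/a$. Let $W$ be even, $w>0$ and $0<\zeta\le1$. If $D_W(x)\le w$ and $D_k(x)\le300w$ for $k\le W$, then one can find $x'\in C$ with*

$$D_{W/2}(x')\le\tfrac12\big(D_W(x)+\zeta w\big),\qquad D_k(x')\le150w\quad(k\le W),$$

*using at most $K\zeta^{-P}\big(W+(\Gamma/w)^{1/a}\big)$ evaluations. Here $K$ depends only on $q,\eta,a$.*

**Proof.** Put $n_0=\lceil22/(1-\vartheta)\rceil$. We use Lemma 4 with

$$r=301w,\qquad\delta=\frac{\zeta w}{2n_0+5},\qquad m=1+\big\lfloor(\Gamma/(\tau r))^{1/a}\big\rfloor .$$

Apply part (b) repeatedly while $\Phi>16w$. During the first $n_0$ applications, (5) keeps $D_k\le r$ and $D_W+\delta\le2w$, so its hypotheses hold. Since $\delta\le(1-\vartheta)w$, each application lowers $\Phi$ by at least $14(1-\vartheta)w$. Initially $\Phi\le300w$, so fewer than $n_0$ applications give a point $y$ with

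$$\Phi(y)\le16w,\qquad D_W(y)\le D_W(x)+2n_0\delta.$$

Fix $k\le W/2$. We have $\sum_{l=1}^{W/2}(D_l(y)+D_{l+k}(y))\le2W\Phi(y)$, so $D_k(T^ly)\le64w$ for some $l\le W/2$. Hence $D_k(T^ny)\le64w+\delta$ for every $n\ge W+m$. By the triangle inequality, $y'=T^{W+m}y$ satisfies

$$D_k(y')\le128w+2\delta\quad(k\le W).$$

Also $D_W(y')\le D_W(x)+(2n_0+1)\delta$. Part (a), applied to $y'$, now gives the required $x'$.

The total cost is at most $3(n_0+1)(W+2m)/\tau$. This has the stated form because $\tau$ is a constant multiple of $\zeta^q$. □

## 3. Main Results

We begin with the lower bound. The case $m=1$ is that of a nonexpansive mapping. The point is the factor $m$: a defect of order $\varepsilon^q$ that lasts for $m$ iterates multiplies the cost by $m$.

**Theorem 1.** *Let $q\ge2$, $0<\varepsilon<1$ and $s=(13\varepsilon)^q$. Let $m\ge1$ be an integer with $N=\lfloor m/(16s)\rfloor\ge1$, and choose $d$ as in Section 2. Take*

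$$E=\ell_q^{d+1},\quad C=[0,\infty)\times\mathbb R^d,\quad B_1=B_2\equiv(1,0),\quad\mu_1=\mu_2=\tfrac12,\quad S_n=I,\quad x_0=0 .$$

*These data satisfy (H). There is a finite family of mappings $T:C\to C$ with the following properties.*

(i) *For each $T$, the set $\Omega=\operatorname{Fix}(T)$ is a single point, of norm at most $1$.*

(ii) *For each $T$ and $n\ge1$, we have $\operatorname{Lip}(T^n)\le(1+s)(1-\frac1{16N})^n$ and $c_n\le s$. Moreover, $c_n=0$ for $n\ge m$.*

(iii) *For every randomized method with fewer than $N$ evaluations, there is a $T$ in the family for which it returns an $\varepsilon$-solution with probability at most $1/3$.*

**Proof.** For each injection $\pi$, take $A,\chi,p$ from Lemma 3 and define

$$\psi(x)=3\varepsilon(1-4\chi(x))^+,\qquad T(t,x)=(\psi(Ax),Ax).$$

Then $0\le\psi\le3\varepsilon$, $\operatorname{Lip}(\psi)\le13\varepsilon$ and $\psi(p)=0$. We proceed in three steps.

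**Step 1.** We verify (H) and (i). The space $E$ is finite-dimensional, uniformly convex and 2-uniformly smooth. The mapping $\Pi_C(t,x)=(t^+,x)$ is a sunny nonexpansive retraction. A constant operator is $\alpha$-inverse-strongly accretive for every $\alpha>0$. Thus (H) holds, $\overline S=I$, and

$$G(t,x)=((t-1)^+,x),\qquad\|(t,x)-G(t,x)\|=\min\{t,1\}. \tag{8}$$

The only fixed point of $T$ is $(0,p)$, and $G$ fixes it.

**Step 2.** We prove (ii). For $n\ge1$, we have $T^n(t,x)=(\psi(A^nx),A^nx)$. Given $z=(t,x)$ and $z'=(t',x')$, put

$$\rho=\|A^nx-A^nx'\|,\qquad\sigma=|\psi(A^nx)-\psi(A^nx')|.$$

Then $\rho\le(1-\frac1{16N})^n\|z-z'\|$ and $\sigma\le13\varepsilon\min\{1,\rho\}$. If $\rho=0$, the two images coincide. Otherwise,

$$\|T^nz-T^nz'\|=(\rho^q+\sigma^q)^{1/q}\le\rho+\sigma(\sigma/\rho)^{q-1}\le\rho+s\min\{1,\rho\}.$$

This gives both the Lipschitz bound and $c_n\le s$. For $n\ge m\ge16Ns$, the Lipschitz bound is at most $\exp(s-\frac n{16N})\le1$, so $c_n=0$.

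**Step 3.** We prove (iii). Suppose $\nu(x)<l\le N$. Then $Ax$ is determined by $x$ and $\pi(1),\dots,\pi(l)$, and is supported on these $l$ indices. In particular, $\chi(Ax)=0$ and

$$T(t,x)=(3\varepsilon,Ax). \tag{9}$$

Thus (4) holds.

If $(t,x)$ is an $\varepsilon$-solution, then $t\le\varepsilon$ by (8). If also $\nu(x)<N$, then (9) gives $\|(t,x)-T(t,x)\|\ge2\varepsilon$, a contradiction. So every $\varepsilon$-solution has $\nu\ge N$, and Lemma 2 applies. □

The same examples can be placed in $\ell_q$ or $L_q[0,1]$, and for $q=2$ in any infinite-dimensional Hilbert space. It suffices to compose $\Pi_C$ with a linear projection of norm one onto an isometric copy of $\ell_q^{d+1}$.

The matching upper bound follows from the averaging argument behind [8–10].

**Theorem 2.** *Let $E$ satisfy (3), let $G,\overline S:C\to C$ be nonexpansive, and suppose $\|x_0-p\|\le1$ for some $p\in\Omega$. For $0<\varepsilon<1$, put*

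$$s_0=\frac\eta2\Big(\frac\varepsilon6\Big)^q,\qquad c=\frac{s_0}{q2^{q-2}} .$$

*Given $m\ge1$ with $c_m,c_{m+1}\le c$, a deterministic method finds an $\varepsilon$-solution in at most $1+1/s_0$ rounds. Each round uses $m+1$ evaluations of $T$ and one each of $G$ and $\overline S$.*

**Proof.** Start from $x=x_0$. Among $T^mx$, $T^{m+1}x$, $Gx$ and $\overline Sx$, let $v$ be farthest from $x$.

If $\|x-v\|\le\varepsilon/3$, return $y=T^mx$. Then $\|y-Ty\|\le2\varepsilon/3$, and for $U=G,\overline S$,

$$\|y-Uy\|\le2\|x-y\|+\|x-Ux\|\le\varepsilon.$$

Otherwise, replace $x$ by $x'=(x+v)/2$. If $R=\|x-p\|\le1$, then $\|v-p\|\le R+c\le2$, and (3) yields

$$\|x'-p\|^q\le\frac{R^q+(R+c)^q}2-2s_0\le R^q+q2^{q-2}c-2s_0=R^q-s_0 .$$

There are therefore at most $1/s_0$ replacements. □

We next show that the cost in Theorem 1 cannot be attributed to $T$ alone.

**Theorem 3.** *Let $E$ satisfy (3). Suppose that $T:C\to C$ has a fixed point within distance $1$ of $x_0$, and that $c_n\le\Gamma n^{-a}$ for $n\ge1$, where $0<a\le1$. Given $q,\eta,a,\Gamma$ and $0<\varepsilon<1$, a deterministic method finds $x\in C$ with $\|x-Tx\|\le\varepsilon$ in at most*

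$$K\Big(\frac{1+\Gamma}\varepsilon+\Big(\frac\Gamma\varepsilon\Big)^{1/a}\Big)$$

*evaluations, where $K$ depends only on $q,\eta,a$. If instead $\sum c_n\le\Gamma$, then $O((1+\Gamma)/\varepsilon)$ evaluations suffice.*

**Proof.** Let $J$ be the least integer with $2^J\ge4(1+\Gamma)/\varepsilon$. With $P$ as in Lemma 5, put

$$\zeta_i=\tfrac14\big(1-2^{-1/(2P)}\big)\,2^{-\min\{i,J-i\}/(2P)}\qquad(1\le i\le J).$$

Then $\sum_i\zeta_i\le1/2$. Starting from $x_0$, apply Lemma 5 for $i=J,J-1,\dots,1$, with $W=2^i$, $w=\varepsilon2^i$ and $\zeta=\zeta_i$.

**Step 1.** We show that the point $x$ entering stage $i$ satisfies

$$D_{2^i}(x)\le\varepsilon2^i\Big(\frac12+\sum_{l>i}\zeta_l\Big),\qquad D_k(x)\le300\,\varepsilon2^i\quad(k\le2^i). \tag{10}$$

Comparison with the fixed point gives $D_k(x_0)\le2+\Gamma\le\varepsilon2^J/2$ for all $k$, which proves (10) for $i=J$. At each stage, (10) supplies the hypotheses of Lemma 5, whose conclusion gives (10) for $i-1$. For the final point, (10) with $i=0$ gives $D_1(x)\le\varepsilon$.

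**Step 2.** We count the evaluations. Since $a\le1$, stage $i$ costs at most a constant times

$$2^{\min\{i,J-i\}/2}\big(2^i+2^{-i}(\Gamma/\varepsilon)^{1/a}\big)\le2^{(J+i)/2}+2^{-i/2}(\Gamma/\varepsilon)^{1/a}.$$

Summing these geometric series and using $2^J<8(1+\Gamma)/\varepsilon$ proves the bound. The last assertion follows from Lemma 1 and the case $a=1$. □

Two examples show that the exponents of $\varepsilon$ in Theorem 3 are optimal. In both, $C=\ell_q^d$, $x_0=0$, and $\varepsilon$ is small enough that $N\ge1$. The first recovers the known order for nonexpansive mappings [5,6] in our model.

**Example 1.** Let $N=\lfloor1/(80\varepsilon)\rfloor$ and $T=A$. This contraction satisfies (4). If $\|x-Ax\|\le\varepsilon$, then $\|x-p\|\le16N\varepsilon\le1/5$. Hence $\chi(x)\ge\frac14-\frac{17}{80}>0$ and $\nu(x)>N$. By Lemma 2, success with probability $1/2$ requires at least $N$ evaluations.

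**Example 2.** Let $a>0$ and $N=\lfloor(12\varepsilon)^{-1/a}/4\rfloor$. Let $\gamma:[1,2N]\to\ell_q^d$ be affine between consecutive integers, with $\gamma(i)=6\varepsilon e_{\pi(i)}$. Define

$$\omega(x)=\max_{i\le2N}\,i\min\{1,\xi_i(x)/\varepsilon\},\qquad Tx=\gamma\big(\min\{\omega(x)+1,2N\}\big).$$

The mapping $T$ is Lipschitzian, and (4) holds because $\omega\le\nu$.

If $\|x-\gamma(u)\|\le\varepsilon$ and $i$ is an integer nearest to $u$, then $x_{\pi(i)}\ge2\varepsilon$ and $\|x\|\le7\varepsilon$. Thus $\xi_i(x)\ge\varepsilon$ and

$$\omega(x)\ge u-\tfrac12. \tag{11}$$

So $T$ advances each point of the path by at least $1/2$, or to its end. For $n\ge4N$, the mapping $T^n$ is constant, with value the fixed point $\gamma(2N)$ of norm $6\varepsilon\le1$. For $1\le n<4N$, we have $c_n\le12\varepsilon\le n^{-a}$.

If $\|x-Tx\|\le\varepsilon$, then (11) gives $\omega(x)\ge\min\{\omega(x)+1,2N\}-\frac12$, which forces $\nu(x)=2N$. By Lemma 2, at least $N$ evaluations are again required.

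## 4. Applications

We first determine the worst-case cost for two classes of defects. Consider all problems that satisfy (H) and (3), with $q,\eta$ fixed, in which $T$ is uniformly continuous and $\Omega$ has a point within distance $1$ of $x_0$.

For a given condition on the defects, let $Q(\varepsilon)$ be the least number of evaluations with which a randomized method finds an $\varepsilon$-solution of every such problem with probability at least $1/2$. Let $Q_0(\varepsilon)$ be the same quantity for $T$ alone, that is, for $B_1=B_2=0$ and $S_n=I$.

**Theorem 4.** *As $\varepsilon\to0$, the following orders hold, up to factors depending only on $q,\eta,a$. Deterministic methods attain all of them.*

| Condition on the defects | $Q_0(\varepsilon)$ | $Q(\varepsilon)$ |
|---|---|---|
| $\sum_nc_n\le1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2q}$ |
| $c_n\le n^{-a}$, where $a>0$ | $\varepsilon^{-\max\{1,1/a\}}$ | $\varepsilon^{-q(1+1/a)}$ |

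**Proof.** For the lower bounds on $Q$, use Theorem 1 with $m=\lfloor1/s\rfloor$ and $m=\lfloor s^{-1/a}\rfloor$, respectively. Part (ii) gives the required conditions on $c_n$, and $N$ has order $s^{-2}$ and $s^{-1-1/a}$, respectively.

For the upper bounds on $Q$, use Theorem 2. In the first row take $m=\lceil2/c\rceil$, which is admissible by Lemma 1. In the second take $m=\lceil c^{-1/a}\rceil$.

The bounds on $Q_0$ follow from Theorem 3 and Examples 1 and 2. When $a>1$, apply Theorem 3 with $c_n\le1/n$. □

We now return to scheme (2).

**Theorem 5.** *Let $q\ge2$ and $n\ge1$. Take the data of Theorem 1 with $m=4n$ and $\varepsilon=(4n)^{-1/q}/13$. Fix any $f,F,\theta,\{\alpha_i\},\{\beta_i\}$ allowed in Theorem 1 of [3]. There is a mapping $T$ for which all hypotheses of that theorem hold, $\sum_ic_i\le1$, and the unique solution has norm at most $1$, but*

$$\operatorname{res}(x_n)>\tfrac1{13}(4n)^{-1/q}.$$

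*The same conclusion holds for the output of any deterministic method with fewer than $n^2$ evaluations of $T$.*

**Proof.** Here $s=1/(4n)$ and $N=n^2$, and each mapping of Theorem 1 has $\sum c_i\le(m-1)s\le1$. It is Lipschitzian, and for every bounded sequence $\{y_i\}$,

$$\sum_i\|T^{i+1}y_i-T^iy_i\|\le(1+s)\sum_i\Big(1-\frac1{16N}\Big)^i\|Ty_i-y_i\|<\infty .$$

The sequence $\{y_i\}$ of (2) is bounded by Step 1 of the proof in [3], which does not use this series. So all the hypotheses hold. The point $x_n$ is computed from $n(n-1)/2<N$ evaluations, and Theorem 1(iii) applies. □

In particular, suppose that $T^n$ in (2) is replaced by $T^{m_n}$ with prescribed exponents $m_n=o(n)$. Then $n$ steps use $o(n^2)$ evaluations, so the worst-case residual cannot be $O(n^{-1/q})$.

The mappings in Theorem 5 are also asymptotically nonexpansive in the sense of [2], with $\sum\theta_i\le1$. In the other direction, $c_n\le\theta_n\operatorname{diam}C$ when $C$ is bounded. For a single asymptotically nonexpansive mapping with $\sum\theta_n<\infty$ on a bounded closed convex subset of a Hilbert space, Theorem 3 therefore lowers the $O(\varepsilon^{-4})$ evaluations obtained from [10] to $O(\varepsilon^{-1})$.

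## 5. Conclusions

Under uniform convexity of power type $q$, with $\sum c_n$ and the initial distance bounded by $1$, the best dimension-free residual for the problem of Ceng and Yuan after $N$ evaluations of $T$ has order $N^{-1/(2q)}$. No modification of their scheme can improve this order. For $T$ alone the best order is $N^{-1}$, so the loss comes from combining the fixed-point condition with the system. These results concern residuals. We have not shown that scheme (2) itself attains the optimal order, and our methods do not select its particular limit in $\Omega$.
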